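# The Worst-Case Solution Norm of the Kernel Least-Mean-Square Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The well-posedness theorem of Liu, Pokharel and Principe for the kernel least-mean-square (KLMS) algorithm rests on a norm bound that diverges with the training length $N$. This paper proves a bound that does not. If the features span $r$ dimensions, the total noise energy can be replaced by the energy of the $r$ largest noise samples, multiplied by at most $e/\Delta$, where $\Delta$ is a Gram determinant of the kernel centers. The best multiplier is found exactly for every $r$ and $\Delta$. For the Gaussian kernel, the bound has the correct order on every scalar dictionary and on most dictionaries in any dimension. On a uniform grid, with step size $\eta\le1$ and labels in $[-1,1]$, the largest squared solution norm is $\min\{\eta N,1/\Delta\}^{1+o(1)}$. No statistical assumption is made.**

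***Index Terms*—Gram determinant, kernel methods, least mean square, products of projections, well-posedness.**

## I. Introduction

Online kernel filters learn in spaces of very high dimension, so something must keep their solutions small. Liu, Pokharel and Principe [1] argued that the KLMS needs no penalty term for this purpose. For a model vector $\Omega^o$ and a noise sequence $\vec v$, their Theorem 4.3 states

$$\|\Omega_N\|^2<\sigma_1\eta\,(\|\Omega^o\|^2+2\eta\|\vec v\|^2),\tag{1}$$

where $\sigma_1$ is the largest eigenvalue of the $N\times N$ Gram matrix. Under persistent noise, the right side typically grows like $N^2$. The authors acknowledge this reliance on finite data and point out that practical filters keep finitely many centers. They give no bound that exploits this fact.

Much has been learned about unregularized algorithms under random sampling, including optimal rates for averaged and last iterates [2], [3]. Self-regularization of gradient and mirror descent is treated in [4]. For arbitrary sequences, the energy argument of $H^\infty$ theory [5] removes $\sigma_1$ from (1), but it retains $\|\vec v\|^2$. LMS weights can indeed drift without limit on bounded data [6].

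The closest work concerns successive projections onto finitely many affine subspaces. Boundedness in arbitrary order was proved by Aharoni, Duchet and Wajnryb [7], and with explicit estimates by Meshulam [8]. There are parallel results for the perceptron [9], [10]. Güntürk and Thao [11] bounded the length of the trajectory, a quantity dual to ours. Building on their estimate, Bauschke and Tung [12] recently proved boundedness in Hilbert space, and Reem and Censor [13] carried the same constant over to other schemes. For $m$ subspaces with a common regularity constant $\kappa_*$, the recursion in [12] produces a factor of at least $\kappa_*^{m(m-1)}$. To our knowledge, this literature contains neither a sharp constant nor the true size of the solution norm for a given kernel.

This paper supplies both. The main result, Theorem 3.2, implies

$$\|\Omega_N-\Omega^o\|^2\le\|\Omega^o\|^2+\min\Big\{\eta\|\vec v\|^2,\ \frac{e\,r}{\Delta}\max_n v_n^2\Big\}\tag{2}$$

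for normalized features and $\eta\le1$. The first entry of the minimum is classical. The second is independent of $N$ for a fixed dictionary. We then show that (2) describes the actual worst-case behavior of Gaussian KLMS on ordinary dictionaries.

Section II sets up the problem. Section III establishes the upper bound and its exact constant. A general lower bound is developed in Section IV and evaluated for Gaussian dictionaries in Section V. Section VI discusses consequences and limitations.

## II. Formulation of the Worst-Case Problem

### A. Model and Algorithm

Let $\kappa$ be a kernel with feature map $\Phi$ into a real Hilbert space, and write $\Phi_n=\Phi(u_n)\neq0$. Allowing variable step sizes, the KLMS is

$$\Omega_0=0,\qquad \Omega_n=\Omega_{n-1}+\eta_n\big(y_n-\langle\Omega_{n-1},\Phi_n\rangle\big)\Phi_n.\tag{3}$$

Take any vector $\Omega^o$ and define the noise by $y_n=\langle\Omega^o,\Phi_n\rangle+v_n$. The weight error $w_n=\Omega_n-\Omega^o$ obeys

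$$w_0=-\Omega^o,\qquad w_n=w_{n-1}+\eta_n\big(v_n-\langle w_{n-1},\Phi_n\rangle\big)\Phi_n.\tag{4}$$

Dividing $\Phi_n,y_n,v_n$ by $\|\Phi_n\|$ and multiplying $\eta_n$ by $\|\Phi_n\|^2$ changes neither the iterates nor $\sum\eta_nv_n^2$. We therefore assume $\|\Phi_n\|=1$, which is automatic for the Gaussian kernel. The $H^\infty$ condition of [1] then reads $\eta_n<1$.

*Remark:* The constant in (1) needs a correction. For $N=1$, $\eta=0.9$, $\Omega^o=\Phi_1$ and $v_1=1$, its left side is $3.24$ and its right side is $2.52$. Using $(b+c)^2\le2b^2+2c^2$ in [1, eq. (56)] repairs the proof and doubles the bound. We do not use (1) below.

### B. Dictionary and Noise Gain

A *dictionary* is a finite set of distinct centers $x_1,\dots,x_m$ containing all the inputs. Every training sequence has one. If the inputs are quantized before they enter the filter, the dictionary is fixed, and the quantization error becomes part of $v_n$.

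Put $\phi_i=\Phi(x_i)$ and $G=[\kappa(x_i,x_j)]$. Let $r$ be the rank of $G$, and let $\Delta\in(0,1]$ be the smallest Gram determinant of a linearly independent subfamily of the $\phi_i$. If $G$ is nonsingular, as it is for the Gaussian kernel, then $r=m$ and $\Delta=\det G$.

For a constant step size $\eta\in(0,1]$, define the *noise gain*

$$\Gamma_N=\max\{\|\Omega_N\|:\ u_n\in\{x_1,\dots,x_m\},\ |y_n|\le1\},\qquad\Gamma_\infty=\sup_N\Gamma_N.$$

By linearity, this is also the largest change in the solution that noise of unit amplitude can cause. Prepending zero labels shows that $\Gamma_N$ is nondecreasing in $N$.

### C. Projections and Innovations

Suppose $G$ has smallest eigenvalue $\lambda>0$. For an index set $T$, let $Q_T$ be the orthogonal projection onto $\{\phi_i:i\in T\}^\perp$, with $Q_\emptyset=I$. For $j\notin T$, the *innovation* of $j$ relative to $T$ is

$$g_{T,j}=Q_T\phi_j/\|Q_T\phi_j\|.$$

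Write $S_k=\{1,\dots,k\}$, $g_k=g_{S_{k-1},k}$ and $s_k=\|Q_{S_{k-1}}\phi_k\|$. Then

$$\Delta=\prod_ks_k^2,\qquad\langle g_{T,k},g_k\rangle=\frac{s_k}{\|Q_T\phi_k\|}\quad\text{for }T\subset S_{k-1}.\tag{5}$$

We need a standard estimate for cyclic sweeps.

*Lemma 2.1:* Let $0<\omega\le1$ and $A_T=\prod_{i\in T}(I-\omega\phi_i\phi_i^{\mathsf T})$, in any order. For every integer $R\ge1$,

$$\|A_T^R-Q_T\|\le\exp\big(-R\omega^2\lambda/(2m^2)\big).$$

*Proof:* The operator $A_T$ preserves $\mathrm{span}\{\phi_i:i\in T\}$ and is the identity on its complement. Apply its factors to a unit vector $z$ in the span, and let $d_1,d_2,\dots$ be the successive step lengths. Step $j$ lowers the squared norm by at least $d_j^2$. Also, $|\langle z,\phi_i\rangle|\le\omega^{-1}\sum_jd_j$ for each $i\in T$. Hence

$$\lambda\le\sum_{i\in T}\langle z,\phi_i\rangle^2\le m^2\omega^{-2}\sum_jd_j^2,$$

and $\|A_Tz\|^2\le1-\omega^2\lambda/m^2$. ∎

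## III. Solution Norm Analysis of the Kernel LMS With Unlimited Data

In this section $G$ may be singular. The key observation is that, when the weight error is at its largest, it solves an interpolation problem with at most $r$ conditions. The features of that problem are altered, but their Gram determinant is preserved.

Comparing norms along a run and passing to the span of the vectors used is familiar from the perceptron cycling theorem [9]. The Gram determinant also appears in Meany's estimate for a single sweep [14].

*Lemma 3.1:* Let all step sizes equal $1$. Suppose $n\ge1$ and $\|w_t\|\le\|w_n\|$ for all $t\le n$. Then $V=\mathrm{span}(\Phi_1,\dots,\Phi_n)$ has a basis $\psi_1,\dots,\psi_k$, and there are distinct times $t_1,\dots,t_k$, such that

$$\|\psi_j\|\le1,\qquad\det[\langle\psi_i,\psi_j\rangle]\ge\Delta,\qquad\langle w_n,\psi_j\rangle=v_{t_j}.$$

*Proof:* Start from $V_0=\{0\}$. Let $t_j$ be the last time up to $n$ at which $\Phi_{t_j}\notin V_{j-1}$, and put $V_j=V_{j-1}+\mathbb R\Phi_{t_j}$. Stop when $V_k=V$.

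Fix $j$, and let $\Pi$ project onto $V_{j-1}$. Every update after time $t_j$ and up to time $n$ lies in $V_{j-1}$. Together with $\|w_{t_j}\|\le\|w_n\|$, this gives

$$(I-\Pi)w_{t_j}=(I-\Pi)w_n,\qquad\|\Pi w_{t_j}\|\le\|\Pi w_n\|.\tag{6}$$

Let $b=\Pi\Phi_{t_j}$. By (6), $|\langle w_{t_j},b\rangle|\le\|\Pi w_n\|\|b\|$. Thus some multiple $b'$ of $\Pi w_n$ satisfies $\|b'\|\le\|b\|$ and $\langle w_n,b'\rangle=\langle w_{t_j},b\rangle$.

Set $\psi_j=b'+(I-\Pi)\Phi_{t_j}$. Then $\|\psi_j\|\le1$, and by (6) and (4),

$$\langle w_n,\psi_j\rangle=\langle w_{t_j},\Phi_{t_j}\rangle=v_{t_j}.$$

Since $\psi_j-\Phi_{t_j}\in V_{j-1}$, the families $(\psi_j)$ and $(\Phi_{t_j})$ differ by a unit triangular transformation. Their Gram determinants are therefore equal. ∎

To state the exact constant, define on $[0,1]$

$$\pi_1(x)=x,\qquad\pi_k(x)=x\Big(1+\frac{1-x}{k-1}\Big)^{k-1}\quad(k\ge2).$$

Each $\pi_k$ increases strictly from $0$ to $1$, and $\pi_k(x)\le\pi_{k+1}(x)\le ex$. Let $\theta\in(0,1]$ solve $\pi_r(\theta)=\Delta$. Then $1/\theta\le e/\Delta$.

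*Theorem 3.2 (Main bound):* Let $0\le\eta_n\le1$, and let $E_r$ be the sum of the $\min(r,N)$ largest of $v_1^2,\dots,v_N^2$. For every $N$, every order of the inputs and every $\Omega^o$,

$$\|\Omega_N-\Omega^o\|^2\le\|\Omega^o\|^2+\min\Big\{\sum_{n=1}^N\eta_nv_n^2,\ \frac{E_r}{\theta}\Big\}.\tag{7}$$

In particular,

$$\Gamma_N^2\le\min\{\eta N,\ er/\Delta\}.\tag{8}$$

*Proof:* First let all step sizes equal $1$. Summing the identity

$$\|w_n\|^2=\|w_{n-1}\|^2-\langle w_{n-1},\Phi_n\rangle^2+v_n^2$$

gives the first entry of the minimum.

For the second, choose $n\in\{0,\dots,N\}$ that maximizes $\|w_n\|$. If $n=0$, there is nothing to prove. Otherwise apply Lemma 3.1, and let $x$ be the smallest eigenvalue of the Gram matrix of the $\psi_j$. The trace is at most $k$, so $x\le1$. As in [15], the arithmetic–geometric mean inequality for the remaining eigenvalues gives

$$\Delta\le\pi_k(x)\le\pi_r(x).$$

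Thus $x\ge\theta$. With $\Pi_V$ the projection onto $V$,

$$\theta\|\Pi_Vw_n\|^2\le\sum_j\langle w_n,\psi_j\rangle^2\le E_r.$$

The component of $w_n$ orthogonal to $V$ is that of $w_0$. Hence $\|w_N\|^2\le\|w_n\|^2\le\|w_0\|^2+E_r/\theta$.

General step sizes follow by the convexity argument of [12, Cor. 4.4]. Keep the data fixed and run (4) with independent steps $\xi_n\in\{0,1\}$ of mean $\eta_n$. The output $w_N^\xi$ has mean $w_N$. Each realization is a unit-step run on a subsequence, so

$$\|w_N^\xi\|^2\le\|w_0\|^2+\min\Big\{\sum_n\xi_nv_n^2,\ E_r/\theta\Big\}.$$

Jensen's inequality yields (7). Taking $\Omega^o=0$ yields (8). ∎

*Proposition 3.3 (Exactness):* For every $r\ge2$, $\Delta\in(0,1]$, $\eta\in(0,1]$ and value of $\|\Omega^o\|$, there are data for which both sides of (7) converge to $\|\Omega^o\|^2+r/\theta$.

*Proof:* Let $G$ be the $r\times r$ matrix with eigenvalue $\theta$ on the all-ones vector $\mathbf 1$ and eigenvalue $(r-\theta)/(r-1)$ on its orthogonal complement. It has unit diagonal and determinant $\Delta$.

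Present features with this Gram matrix cyclically, with $v_n=1$ and $\Omega^o$ orthogonal to their span. Let $\Omega^*$ be the vector in the span with $\langle\Omega^*,\phi_i\rangle=1$ for all $i$. Lemma 2.1, applied to $\Omega_n-\Omega^*$, gives $\Omega_N\to\Omega^*$. Finally, $\|\Omega^*\|^2=\mathbf 1^{\mathsf T}G^{-1}\mathbf 1=r/\theta$. ∎

*Remarks:*

1) Letting $r\to\infty$ and $\Delta\to0$ shows that the constant $e$ in (2) cannot be lowered.

2) For constant $\eta$, (7) implies $\|\Omega_N\|^2\le4\|\Omega^o\|^2+2\eta\|\vec v\|^2$. This is already at most the right side of (1) once $\eta\sigma_1\ge4$, and $\sigma_1\ge N/r$.

3) The constant $\kappa_*$ of [12] satisfies $d(z,L\cap L')\le\kappa_*\max\{d(z,L),d(z,L')\}$ whenever $L,L'$ are intersections of the hyperplanes $\phi_i^\perp$. Taking $z=g_k$ shows that $s_k\ge1/\kappa_*$. For nonsingular $G$, (8) therefore reduces $\kappa_*^{m(m-1)}$ to at most $\sqrt{em}\,\kappa_*^{m-1}$.

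4) A determinant bound persists for step sizes between $1$ and $2$. It is proved in Appendix II.

## IV. Lower Bound Analysis of the Kernel LMS

Proposition 3.3 uses a dictionary with only one small eigenvalue. Kernel dictionaries have many, and the batch least-squares solution is governed by the smallest alone. Does the KLMS really pay for their product? This section constructs training sequences for which it does. From now on, $G$ is nonsingular and $\eta\in(0,1]$ is constant.

A *program over $S$* is a finite sequence of subsets $T_1,T_2,\ldots\subset S$. Started at $z_0=z$, it generates $z_j=Q_{T_j}z_{j-1}$ and has *length* $\sum_j\|z_j-z_{j-1}\|$. Let $\ell_S^K(z)$ be the largest length of a program over $S$ with at most $K$ steps. This is a seminorm in $z$, and it vanishes on the range of $Q_S$.

Programs can be converted into training data by imitating each projection with a long product. This device is also used in constructions of divergent products of projections [16].

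*Lemma 4.1:* If $\|z\|=1$ and $K\ge1$, then $\Gamma_\infty\ge\ell_S^K(z)$. Moreover, $\Gamma_N\ge\ell_S^K(z)-1$ whenever

$$N\ge mK\,\lceil1/\eta\rceil\,\big\lceil8m^2\lambda^{-1}\ln(2K^2)\big\rceil.\tag{9}$$

*Proof:* Given any inputs, run the noiseless recursion backward:

$$\zeta_N=z,\qquad\zeta_{n-1}=(I-\eta\Phi_n\Phi_n^{\mathsf T})\zeta_n.$$

By (3),

$$\langle\zeta_n,\Omega_n\rangle=\langle\zeta_{n-1},\Omega_{n-1}\rangle+\eta y_n\langle\zeta_n,\Phi_n\rangle.$$

Choosing $y_n=\mathrm{sgn}\langle\zeta_n,\Phi_n\rangle$ gives $\langle z,\Omega_N\rangle=\sum_n\|\zeta_n-\zeta_{n-1}\|$. Thus $\Gamma_N$ bounds the length of every path obtained from $z$ by at most $N$ factors $I-\eta\phi_i\phi_i^{\mathsf T}$.

Repeating one factor $\lceil1/\eta\rceil$ times produces $I-\omega\phi_i\phi_i^{\mathsf T}$ with $1/2\le\omega\le1$. By Lemma 2.1, each $Q_T$ is within $\epsilon=\exp(-R\lambda/(8m^2))$ of a product of at most $mR\lceil1/\eta\rceil$ factors.

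Make this replacement throughout an optimal program. All operators involved are contractions, so each $z_j$ moves by at most $K\epsilon$. The resulting path has length at least $\ell_S^K(z)-2K^2\epsilon$. Letting $R\to\infty$ proves the first claim. Taking $R$ to be the last factor in (9) proves the second. ∎

Long programs are built from two operations. The first transfers length from one direction to another. The second multiplies it when a center is added.

*Lemma 4.2:*

a) If $g=g_{T,j}$ and $T\cup\{j\}\subset S$, then for every $z$,

$$\ell_S^{K+1}(z)\ge\tfrac12|\langle z,g\rangle|\,\ell_S^K(g).\tag{10}$$

b) With $J=\lceil s_k^{-2}\rceil$,

$$\ell_{S_k}^{J(K+2)}(g_k)\ge\frac{1}{2s_k}\,\ell_{S_{k-1}}^K(\phi_k).\tag{11}$$

*Proof:* a) We have $\langle z,g\rangle g=Q_Tz-Q_{T\cup\{j\}}z$, and both vectors on the right are reached from $z$ in one step. Apply the triangle inequality for $\ell_S^K$.

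b) Start at $g_k$ and apply $Q_{\{k\}}$, obtaining $g_k-s_k\phi_k$. Next run a program over $S_{k-1}$ that is optimal for $\phi_k$. It leaves $g_k$ fixed, so it contributes length $s_k\ell_{S_{k-1}}^K(\phi_k)$. Finally apply $Q_{S_{k-1}}$, arriving at $(1-s_k^2)g_k$.

This block has at most $K+2$ steps. Repeating it $J$ times proves (11), because

$$s_k\sum_{i=0}^{J-1}(1-s_k^2)^i\ge\frac{1-e^{-1}}{s_k}.\qquad∎$$

A *chain of level $k$ with $P$ links* is a sequence $\phi_1=b_0,b_1,\dots,b_P=g_k$ in which every $b_i$ is an innovation $g_{T,j}$ with $T\cup\{j\}\subset S_k$. Note that $\phi_j=g_{\emptyset,j}$. The *weight* of the chain is $\prod_{i=1}^P\frac12|\langle b_{i-1},b_i\rangle|$.

*Theorem 4.3:* Suppose that for each $k=2,\dots,m$ there is a chain of level $k$ with at most $P$ links and weight $\mu_k$. Put

$$L=\frac1{\sqrt\Delta}\prod_{k=2}^m\frac{\mu_k|\kappa(x_1,x_k)|}{4},\qquad K=\frac{(P+8)^{m-1}}{\Delta}.\tag{12}$$

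Then $\Gamma_\infty\ge L$, and $\Gamma_N\ge L-1$ for every $N$ satisfying (9).

*Proof:* We construct $K_k\ge1$ and $L_k$ with $\ell_{S_k}^{K_k}(\phi_1)\ge L_k$, beginning with $K_1=L_1=1$.

Inequality (10) with $g=\phi_1$ gives

$$\ell_{S_{k-1}}^{K_{k-1}+1}(\phi_k)\ge\tfrac12|\kappa(x_1,x_k)|L_{k-1}.$$

Apply (11), and then apply (10) along the chain from $g_k$ back to $\phi_1$. This allows the choice

$$L_k=\frac{\mu_k|\kappa(x_1,x_k)|}{4s_k}L_{k-1}.$$

The number of steps is at most

$$\lceil s_k^{-2}\rceil(K_{k-1}+3)+P\le(P+8)K_{k-1}/s_k^2=:K_k.$$

By (5), $L_m=L$ and $K_m=K$. Lemma 4.1 completes the proof. ∎

## V. Gaussian Dictionaries

We now take $\kappa(u,u')=\exp(-a\|u-u'\|^2)$ on $\mathbb R^M$, and identify a vector $g$ with the function $g(u)=\langle g,\Phi(u)\rangle$. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants.

### A. Scalar Inputs

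*Theorem 5.1:* For every dictionary of $m\ge2$ points in $\mathbb R$ with diameter $D$,

$$\Gamma_\infty\asymp\Delta^{-1/2}\asymp\prod_{i<j}|x_i-x_j|^{-1}.$$

The constants depend only on $m$, $a$ and $D$. In particular, they are independent of $\eta$ and of the gaps between the centers.

*Proof:* The Harish-Chandra–Itzykson–Zuber formula [17] states that, for real $k\times k$ matrices $X=\mathrm{diag}(\alpha_i)$ and $Y=\mathrm{diag}(\beta_i)$,

$$\det[e^{\alpha_i\beta_j}]=\frac{\prod_{i<j}(\alpha_j-\alpha_i)(\beta_j-\beta_i)}{1!\,2!\cdots(k-1)!}\int e^{\mathrm{tr}(XUYU^*)}\,dU.$$

Here $dU$ is the Haar probability measure on the unitary group. Translate the centers into $[0,D]$. For points $\alpha_i,\beta_j$ of this interval and $k\le m$, the formula gives

$$|\det[\kappa(\alpha_i,\beta_j)]|\asymp\prod_{i<j}|\alpha_j-\alpha_i||\beta_j-\beta_i|.$$

This proves the estimate for $\Delta$. The number $\langle Q_T\phi_k,\phi_i\rangle$ is a Schur complement, hence a ratio of two such determinants. Therefore

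$$|\langle Q_T\phi_k,\phi_i\rangle|\asymp\prod_{j\in T}|x_k-x_j||x_i-x_j|.\tag{13}$$

In particular, $\|Q_T\phi_k\|\asymp\prod_{j\in T}|x_k-x_j|$.

Number the centers so that $x_1,x_2$ are the endpoints. Given $k\ge2$, choose $i\in\{1,2\}$ with $|x_i-x_k|\ge D/2$, and let $T=\{j<k:|x_j-x_k|<D/4\}$. By (13) and (5),

$$|\langle\phi_i,g_{T,k}\rangle|\asymp\prod_{j\in T}|x_i-x_j|,\qquad\langle g_{T,k},g_k\rangle\asymp\prod_{j\in S_{k-1}\setminus T}|x_k-x_j|.$$

Every factor is at least $D/4$. Hence the chain $\phi_1,\phi_i,g_{T,k},g_k$ has weight bounded below. Theorem 4.3 gives the lower bound, and (8) gives the upper bound. ∎

### B. Vector Inputs

In higher dimension, it suffices that one center be in general position. The others are arbitrary.

*Theorem 5.2:* For every $\delta>0$ there is $c=c(m,M,a,\delta)>0$ with the following property. Given any distinct $x_2,\dots,x_m\in[0,1]^M$, all $x_1\in[0,1]^M$ outside a set of volume at most $\delta$ satisfy

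$$c\,\Delta^{-1/2}\le\Gamma_\infty\le\sqrt{em}\,\Delta^{-1/2}.$$

*Proof:* Let $\tilde g_2,\dots,\tilde g_m$ be the Gram–Schmidt orthonormalization of $\phi_2,\dots,\phi_m$, and use the chains $\phi_1,\tilde g_k,g_k$.

By (5), $\prod_k\langle\tilde g_k,g_k\rangle^2$ is the ratio of the Gram determinants with and without $\phi_1$. This ratio equals $1-\sum_k\tilde g_k(x_1)^2$. Theorem 4.3 therefore gives

$$\Gamma_\infty^2\ge\frac{\Psi(x_1)}{\Delta}\Big(\frac{e^{-aM}}{16}\Big)^{2m-2},\qquad\Psi=\Big(1-\sum_k\tilde g_k^2\Big)\prod_k\tilde g_k^2.$$

It remains to find $c'>0$, independent of $x_2,\dots,x_m$, such that $\{\Psi<c'\}$ has volume at most $\delta$ in the cube.

Suppose there is none. Then there are configurations whose functions $\Psi_i$ satisfy $\mathrm{vol}\{\Psi_i<1/i\}>\delta$. By Appendix I, along a subsequence each $\tilde g_k$ converges in norm, and hence uniformly, to a unit vector. These limits are nonzero real-analytic functions that vanish at infinity.

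Thus the $\Psi_i$ converge uniformly to a product $\Psi_*\ge0$ of nonzero real-analytic functions. Its zero set has measure zero, so $\mathrm{vol}\{\Psi_*<\epsilon\}<\delta$ for some $\epsilon>0$. This contradicts the choice of the $\Psi_i$. ∎

### C. Uniform Quantization

The preceding constants depend on $m$. The last result lets the dictionary size, the training length and the step size vary together.

*Theorem 5.3:* Fix $a$ and $M$. Let the dictionary be $\{0,1/\nu,\dots,(\nu-1)/\nu\}^M$, so that $m=\nu^M$. Then

$$\ln(1/\Delta)=\tfrac12m^{1+1/M}\ln m+O(m^{1+1/M}).\tag{14}$$

Put $\Lambda=\ln\min\{\eta N,1/\Delta\}$. As $\Lambda\to\infty$, uniformly in $\nu$, $N\le\infty$ and $\eta\in(0,1]$,

$$\ln\Gamma_N^2=\Lambda+O(\Lambda/\ln\Lambda).\tag{15}$$

*Proof:* All constants depend only on $a$ and $M$. For $p\le\nu$, the dictionary contains the subgrid $\{0,h,\dots,(p-1)h\}^M$ with

$$h=\lfloor\nu/p\rfloor/\nu\in[1/(2p),\,1/p].$$

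We analyze this subgrid and choose $p$ at the end. Write $q=e^{-ah^2}$ and $F(p)=\frac M2p^{M+1}\ln p$.

*Step 1: Innovations.* In one dimension, measure $u$ in units of $h$ and number the centers from $0$. Then $\phi_i(u)=q^{(u-i)^2}$. The classical Rogers–Szegő orthogonalization [18] takes the form

$$f_j(u)=q^{(u-j)^2}\prod_{l=0}^{j-1}\big(1-q^{2(u-l)}\big).$$

To verify this, expand the product. A subset $B\subset\{0,\dots,j-1\}$ of size $i$ contributes

$$(-1)^i\,q^{\,2ij-i^2-2\sum_{l\in B}l}\,\phi_{j-i},\tag{16}$$

and the exponent of $q$ is at least $i$. Thus $f_j$ is $\phi_j$ plus a combination of earlier features, and its coefficients have absolute sum at most $2^j$. It vanishes at $0,\dots,j-1$. Hence $\varepsilon_j=f_j/\|f_j\|$ is the innovation of $j$ relative to these points, and

$$\|f_j\|^2=f_j(j)=\prod_{l=1}^j\rho_l^2,\qquad\rho_l^2:=1-q^{2l}\asymp l/p^2\quad(1\le l\le p).$$

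Since $1\le p^j/j!\le e^p$ for $j\le p$, we get $\ln\|f_j\|^{-2}=j\ln p+O(p)$.

The inverse of the one-dimensional Gram matrix is the sum of the outer products of the coefficient vectors of the $\varepsilon_j$. Its trace is therefore at most $p4^p\|f_{p-1}\|^{-2}$. In $M$ dimensions, the Gram matrix is the $M$th Kronecker power of the one-dimensional one. Its determinant $\Delta_p$ and smallest eigenvalue $\lambda_p$ thus satisfy

$$\ln(1/\Delta_p)=F(p)+O(p^{M+1}),\qquad\ln(1/\lambda_p)\le Mp\ln p+O(p).\tag{17}$$

Taking $p=\nu$ proves (14).

*Step 2: Shifts.* Let $\tau$ be translation by one grid step. It is unitary, and $\tau\phi_i=\phi_{i+1}$. The zeros of $f_{j+1}$ give $\langle\tau f_j,f_{j+1}\rangle=f_{j+1}(j+1)$.

By (16), the coefficient of $\phi_{j-1}$ in $f_j$ is $-\sum_{l=0}^{j-1}q^{2l+1}$. The product formula gives $f_j(j+1)/f_j(j)=\sum_{l=0}^{j}q^{2l+1}$. Hence $\langle\tau f_j,f_j\rangle=q^{2j+1}f_j(j)$. After normalization,

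$$\langle\tau\varepsilon_j,\varepsilon_{j+1}\rangle=\rho_{j+1},\qquad\|\tau\varepsilon_j-\varepsilon_j\|^2=2(1-q^{2j+1})\le2\rho_{j+1}^2.$$

Take $p\ge8a$, so that $t_*=\lfloor1/(2\rho_p)\rfloor\ge1$ and $t_*\asymp\sqrt p$. For $1\le t\le t_*$ and $j\le p-2$,

$$\langle\tau^t\varepsilon_j,\varepsilon_j\rangle=1-\tfrac12\|\tau^t\varepsilon_j-\varepsilon_j\|^2\ge1-t^2\rho_p^2\ge\tfrac34.\tag{18}$$

Using $\|\tau^{-i}\varepsilon_{j+1}-\varepsilon_{j+1}\|\le i\sqrt2\rho_p$, we also obtain

$$\begin{aligned}\langle\tau^t\varepsilon_j,\varepsilon_{j+1}\rangle&=\sum_{i=0}^{t-1}\langle(\tau-I)\varepsilon_j,\tau^{-i}\varepsilon_{j+1}\rangle\\&\ge t\rho_{j+1}-t^2\rho_{j+1}\rho_p\ \ge\ \tfrac12t\rho_{j+1}.\end{aligned}\tag{19}$$

*Step 3: Chains.* Given $k\le p-1$, put $t_j=\min\{t_*,k-j\}$ for $0\le j<k$, and consider

$$\varepsilon_0,\ \tau^{t_0}\varepsilon_0,\ \varepsilon_1,\ \tau^{t_1}\varepsilon_1,\ \dots,\ \varepsilon_k.\tag{20}$$

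The vector $\tau^{t_j}\varepsilon_j$ is the innovation of $t_j+j\le k$ relative to $\{t_j,\dots,t_j+j-1\}$. Thus (20) is a chain that uses only the centers $0,\dots,k$. We have $t_j\ge c\sqrt{k-j}$, so by (18) and (19) its weight is at least

$$\prod_{j=0}^{k-1}\frac{c'\sqrt{(k-j)(j+1)}}{p}=\frac{(c')^k\,k!}{p^k}\ge e^{-O(p)}.$$

In $M$ dimensions, the features are tensor products. The innovation of the top corner of a box, relative to the rest of that box, is the tensor product of the one-dimensional innovations.

Order the subgrid lexicographically. The predecessors of $(k_1,\dots,k_M)$ include the rest of the box $\prod_i\{0,\dots,k_i\}$. Each predecessor has some coordinate smaller than the corresponding $k_i$, so it is orthogonal to $\varepsilon_{k_1}\otimes\cdots\otimes\varepsilon_{k_M}$. This tensor is therefore the innovation relative to all predecessors. Following (20) in one coordinate at a time reaches it with at most $P=2Mp$ links and weight at least $e^{-O(p)}$.

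*Step 4: Choice of the subgrid.* All kernel values are at least $e^{-aM}$. For the subgrid, (12) and (17) therefore give

$$\ln L^2\ge F(p)-O(p^{M+1}),\qquad\ln K\le F(p)+O(p^{M+1}).$$

Insert these estimates and the bound on $\lambda_p$ into Theorem 4.3 and (9). We obtain a constant $C$ such that, for all large $p\le\nu$,

$$\ln(\eta N)\ge F(p)+Cp^{M+1}\quad\Longrightarrow\quad\ln\Gamma_N^2\ge F(p)-Cp^{M+1}.\tag{21}$$

Enlarge $C$ so that $\ln(1/\Delta)\le F(\nu)+C\nu^{M+1}$ for every $\nu$. Let $p$ be the largest integer with $F(p)+Cp^{M+1}\le\Lambda$. Then $p\le\nu$, and (21) applies when $\Lambda$ is large. Maximality gives $\Lambda=F(p)+O(p^{M+1})$, whence $p^{M+1}=O(\Lambda/\ln\Lambda)$. This proves the lower bound in (15).

The upper bound follows from (8). If $\Lambda=\ln(\eta N)$, then $\ln\Gamma_N^2\le\Lambda$. Otherwise $\ln\Gamma_N^2\le\Lambda+\ln(em)$, and $\ln(em)=O(\ln\Lambda)$ by (14). ∎

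## VI. Discussion and Conclusion

With a fixed dictionary, the KLMS solution depends Lipschitz continuously on the labels in the maximum norm, with a constant independent of the training length and of the order of the inputs. Theorem 3.2 gives the best such constant in terms of the rank and the Gram determinant. The finite-data assumption of [1] is thus unnecessary once the centers are finite in number.

The lower bounds show how far the step size can be trusted as a regularization parameter. On a Gaussian grid it governs the worst case until $\eta N$ reaches $1/\Delta$, on the logarithmic scale. After that, only the dictionary matters.

The resulting ceiling is high. For labels in $[-1,1]$, the minimum-norm batch least-squares solution interpolates the label means, so its squared norm is at most $m/\lambda$. By (17), this is at most $\exp\{(1+o(1))m^{1/M}\ln m\}$. The squared norm of the KLMS solution can reach $\exp\{(\frac12+o(1))m^{1+1/M}\ln m\}$ for every step size in $(0,1]$. On sufficiently long adverse sequences, the online algorithm is far less stable than a batch method with no regularization at all.

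These lower bounds use adversarial orders and labels, and they do not predict behavior under random sampling. They leave open the order of $\Gamma_\infty$ for nonsmooth kernels and for the exceptional dictionaries of Theorem 5.2. The quantized algorithm of [19], which evaluates the error at the unquantized input, also requires a separate analysis.

## Appendix I

*Claim:* For the Gaussian kernel, the unit vectors that are combinations of at most $m$ features centered in $[0,1]^M$ form a relatively compact set.

*Proof:* Realize the features in $\ell^2$, indexed by multi-indices $\alpha$, as

$$\Phi(u)_\alpha=\sqrt{(2a)^{|\alpha|}/\alpha!}\;u^\alpha e^{-a\|u\|^2}.$$

This representation also shows that every nonzero vector defines a nonzero real-analytic function.

Let $g=\sum_{i=1}^m\gamma_i\Phi(x_i)$ be a unit vector. Fix a coordinate $j$, with unit multi-index $1_j$. The polynomial $\prod_i(t-x_{ij})$ vanishes at each $x_{ij}$, and its coefficient of $t^{m-l}$ is at most $\binom ml$ in modulus. For $\alpha_j\ge m$, it follows that

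$$|g_\alpha|\le\sum_{l=1}^m\binom ml\sqrt{\frac{(2a)^l(\alpha_j-l)!}{\alpha_j!}}\;|g_{\alpha-l1_j}|.$$

Since $(\alpha_j-l)!/\alpha_j!\le1/\alpha_j$, Minkowski's inequality gives

$$\sum_{\alpha:\,\alpha_j\ge R}g_\alpha^2\le\frac{(1+\sqrt{2a})^{2m}}{R}\qquad(R\ge m).$$

Summing over $j$ shows that these vectors have uniformly small tails, which proves the claim. ∎

## Appendix II

*Claim:* Let $0\le\eta_n\le\eta$ with $1<\eta<2$. Put $\beta=\eta(2-\eta)$ and $B=\max_n|v_n|/(2-\eta)$. For any dictionary,

$$\|\Omega_N-\Omega^o\|^2\le\|\Omega^o\|^2+\frac{4r^2B^2}{\beta^{r-1}\Delta}.$$

*Proof:* By the convexity argument of Theorem 3.2, we may assume that all steps equal $\eta$. Let $n$ maximize $\|w_n\|$. The case $n=0$ is trivial. Otherwise define $t_j$ and $V_j$ as in Lemma 3.1, and let $R_j$ be the norm of the projection of $w_n$ onto $V_j$.

Fix $j$, write $t=t_j$, and let $\Pi$ project onto $V_{j-1}$. Write $(I-\Pi)\Phi_t=sg$ with $s>0$ and $\|g\|=1$. Set

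$$\bar v=v_t/(2-\eta),\qquad\xi=v_t-\langle w_{t-1},\Phi_t\rangle-\bar v.$$

Equation (4) gives

$$\langle w_t,\Phi_t\rangle=\bar v+(\eta-1)\xi,\qquad\|w_{t-1}\|^2-\|w_t\|^2=\beta(\xi^2-\bar v^2).$$

Since $\|w_{t-1}\|\le\|w_n\|$ and $(I-\Pi)w_t=(I-\Pi)w_n$,

$$\|\Pi w_t\|^2+\beta\xi^2\le R_{j-1}^2+\beta B^2=:H^2.$$

By the Cauchy–Schwarz inequality and $(\eta-1)^2=1-\beta$,

$$s|\langle w_n,g\rangle|\le B+(\eta-1)|\xi|+\sqrt{1-s^2}\,\|\Pi w_t\|\le B+H\sqrt{1/\beta-s^2}.$$

Now $R_j^2=R_{j-1}^2+\langle w_n,g\rangle^2$ and $R_{j-1}\le H$. The triangle inequality in the plane yields

$$R_j\le\frac{H/\sqrt\beta+B}{s}\le\frac{R_{j-1}/\sqrt\beta+2B}{s}.$$

The numbers $s$ are at most $1$, and their product over $j$ is at least $\sqrt\Delta$. Iterating from $R_0=0$ gives $R_k\le2rB\,\beta^{-(r-1)/2}\Delta^{-1/2}$. The component of $w_n$ orthogonal to $V_k$ is that of $w_0$, which completes the proof. ∎
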